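# Open Cells from a CAD Projection of Optimal Worst-Case Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a projection operator $\mathtt{Sp}$ for sampling the open cells of a nonzero integer polynomial $f$ in $n$ variables, of total degree at most $d$, where $d\ge2$. It guarantees open delineability, as the gcd operator $\mathtt{Hp}$ of Han, Dai and Xia does, and its projection polynomials divide those of $\mathtt{Hp}$. After $m$ variables are eliminated, the degree is at most $d(d-1)^m$. No smoothness or genericity is assumed. Lifting produces at most $(1+1/d)\,d^{n(n+1)/2}$ sample points. Among operators that guarantee open delineability at every level, the degree bound is optimal in the worst case for integer projection polynomials, and the number of points is optimal up to a factor depending only on $n$. We also prove that $\mathtt{Hp}$ can produce doubly exponentially many cells, and that on a generic form it returns the discriminant, as Han conjectured.

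## 1. Introduction

Cylindrical algebraic decomposition (CAD) goes back to Collins [Co]. Its cost depends heavily on the projection operator, which McCallum [Mc] and Brown [Br] reduced. For strict inequalities, only the open cells have to be constructed [St].

Han, Dai and Xia [HDX] observed that one may then take the gcd of the projection polynomials obtained from different elimination orders. Their main theorem says that the resulting operator $\mathtt{Hp}$ guarantees *open delineability*, so that lifting reaches every connected component of $f\ne0$. Han, Dai, Hong and Xia [HDHX] developed this into open weak CAD. They showed by a Noetherian argument that a minimal projection polynomial exists, but that argument does not bound its degree. The method based on $\mathtt{Hp}$ remains doubly exponential.

We strengthen the main theorem of [HDX] by replacing $\mathtt{Hp}$ with a factor $\mathtt{Sp}$ of singly exponential degree. Let $f\ne 0$ be an integer polynomial of total degree at most $d$, with $d\ge2$.

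- $\mathtt{Sp}$ guarantees open delineability and has degree at most $d(d-1)^m$ after $m$ eliminations. It gives $O(d^{n(n+1)/2})$ sample points in singly exponential time (Theorem 3).
- No operator with this guarantee and integer output has a smaller worst-case degree (Theorem 4). If the guarantee holds at every level, the exponent $n(n+1)/2$ cannot be lowered (Theorem 5).
- On an explicit polynomial of degree $2n(n-1)$, $\mathtt{Hp}$ gives more than $2^{2^{n-1}}$ sample points, while $\mathtt{Sp}$ gives $2^{O(n^2\log n)}$ (Theorem 6).

The main tool is a delineability theorem for a whole block of variables (Theorem 2). To complete the comparison with $\mathtt{Hp}$, we prove Han's conjecture [Ha, Conjecture 2.12] on generic forms (Theorem 7).

Outside CAD, critical point methods sample the components of $f\ne0$ in $d^{O(n)}$ operations [BPR]; see [BGS] for recent work. We do not improve on their running time. General algorithms for connected components and quantifier elimination [BPR] also yield valid projection polynomials of degree $d^{n^{O(1)}}$, and Basu and Vorobjov [BV] bound the number of homotopy types of fibres singly exponentially. The number $d(d-1)^m$ is classical as the degree of the apparent contour of a generic hypersurface. Here it is shown to suffice for every $f$, whatever its singularities and its behaviour at infinity.

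Our perturbed resultant is a variant of Canny's generalized characteristic polynomial [Ca]. Taking a gcd over perturbations is an idea of Rojas [Ro], studied further by Pogudin [Po]. The function used to prove Theorem 2 comes from the theory of tensor eigenvalues of Lim [Li] and Qi [Qi].

Section 2 explains the construction on two small polynomials, and Section 3 fixes notation. Section 4 defines $\mathtt{Sp}$ and proves the main result. Section 5 gives the lower bounds, Section 6 analyses $\mathtt{Hp}$ on two families of examples, and Section 7 concludes.

## 2. Main idea

**Example 1.** Let $f=y^3+z^3+3xyz+1$. Up to constants, Brown's operator gives $y^6+(4x^3+2)y^3+1$ after eliminating $z$, and then $x^9(x^3+1)^3$ after eliminating $y$. The other order gives the same result by symmetry, so $\mathtt{Hp}$ keeps the factor $x$.

One can instead eliminate $y$ and $z$ together. The discriminant of the ternary form $y_0^3+y^3+z^3+3xy_0yz$ is a constant times $(x^3+1)^3$. Our operator includes it in the gcd and returns $x^3+1$. The $x$-axis is cut into two intervals instead of three.

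The difficulty is that the multivariate discriminant often vanishes identically.

**Example 2.** Let $f=1+x_1y_1+x_2y_2$ and eliminate $y_1,y_2$. The form $F=y_0^2+x_1y_0y_1+x_2y_0y_2$ is singular for every $(x_1,x_2)$. The resultant of the three perturbed derivatives $\partial F/\partial y_i-t_iy_i$ is
$$x_2^2t_1+x_1^2t_2+2t_1t_2-t_0t_1t_2 .$$
Its order at $t=0$ is $1$, except at $x_1=x_2=0$, where it is $2$. This is exactly where the fibre of $f\neq0$ changes from two half-planes to a plane.

**Remark 1.** In general the fibre can change only where this order changes. So the coefficients of lowest order in $t$ can replace the discriminant, and they satisfy the same degree bound as the discriminant.

## 3. Preliminaries

Divisibility is understood over $\mathbb Q$, and gcds are taken to be primitive integer polynomials. We write $\mathrm{sqrf}$, $\mathrm{lc}$, $\mathrm{disc}$ and $\mathrm{Zero}$ for the squarefree part, leading coefficient, discriminant and real zero set. A *cell* of a nonzero polynomial $h$ is a connected component of the real set $h\ne0$.

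For a set $I$ of variables, $\pi_I$ is the projection that forgets them. Put $I_j=\{x_{j+1},\dots,x_n\}$ and $\pi_j=\pi_{I_j}:\mathbb R^n\to\mathbb R^j$.

**Definition 1** ([Br], [HDX]). If $h\neq 0$ involves the variable $y$, let $\mathtt{Bp}(h,y)=\mathrm{Res}(w,\partial w/\partial y,y)$, where $w=\mathrm{sqrf}(h)$. Otherwise let $\mathtt{Bp}(h,y)=h$. Define $\mathtt{Hp}(f,\emptyset)=f$ and
$$\mathtt{Hp}(f,I)=\gcd\{\mathtt{Bp}(\mathtt{Hp}(f,I\setminus y),y): y\in I\}.$$

**Definition 2** ([HDX]). Let $h_i,g_i\in\mathbb R[x_1,\dots,x_i]$ be nonzero. Suppose that $\alpha\in\mathbb R^{i-1}$ and $(h_ig_i)(\alpha,x_i)\not\equiv0$. A lifting step replaces $\alpha$ by points $(\alpha,\beta)$ with $g_i(\alpha,\beta)\ne0$, choosing one $\beta$ in each interval of $h_i(\alpha,x_i)\ne0$.

A *lifting* of $\alpha\in\mathbb R^j$ is a subset of $\mathbb R^n$ obtained by applying such steps to all current points for $i=j+1,\dots,n$. A *full lifting* is the case $j=0$.

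The polynomial $f$ is *open delineable* on an open set $S\subseteq\mathbb R^j$, with respect to the lists $(h_i)$ and $(g_i)$, if the following holds. Every lifting of every $\alpha\in S$ with $(h_jg_j)(\alpha)\ne0$ meets every cell $U$ of $f$ such that $\pi_j(U)\cap S\ne\emptyset$. An *open sample* is a set that meets every cell of $f$.

Thus the $h_i$ cut out the intervals, while the $g_i$ only forbid finitely many choices of $\beta$.

**Theorem 1** ([HDX, main theorem]). *Let $1\le j<n$. Let $S$ be a cell of $\mathtt{Hp}(f,I_j)$, with the common zeros of the polynomials in its defining gcd removed. Then $f$ is open delineable on $S$ with respect to $h_n=g_n=f$ and $h_i=\mathtt{Hp}(f,I_i)$, $g_i=\mathtt{Bp}(h_{i+1},x_{i+1})$ for $i<n$.*

**Lemma 1** ([HDX, Lemma 2]). *If $\gcd(p_1,\dots,p_r)$ has no zero on a connected open set $S$, then $S\setminus\mathrm{Zero}(p_1,\dots,p_r)$ is connected.*

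**Lemma 2.** *Let $h\ne0$. If $p$ is a squarefree factor of $h$, then $\mathtt{Bp}(p,y)$ divides $\mathtt{Bp}(h,y)$. If $p,q$ are coprime irreducible factors of $h$ that involve $y$, then $\mathrm{Res}(p,q,y)$ divides $\mathtt{Bp}(h,y)$.*

*Proof.* This is clear if $h$ does not involve $y$. Otherwise $\mathtt{Bp}(h,y)=\pm\mathrm{lc}(w)\mathrm{disc}(w)$ for $w=\mathrm{sqrf}(h)$. Factors of $w$ free of $y$ divide $\mathrm{lc}(w)$. For the others, use $\mathrm{lc}(pq)=\mathrm{lc}(p)\mathrm{lc}(q)$ and $\mathrm{disc}(pq)=\mathrm{disc}(p)\mathrm{disc}(q)\mathrm{Res}(p,q)^2$. ∎

For forms $P_0,\dots,P_m$ of degree $e\geq1$ in $m+1$ variables, the resultant is an integer polynomial in their coefficients with the following properties ([CLO, Ch. 3], [GKZ, Ch. 13]).

- **(R1)** It vanishes exactly when the forms have a common nonzero complex zero.
- **(R2)** It is homogeneous of degree $e^m$ in the coefficients of each $P_i$, and $\mathrm{Res}(y_0^e,\dots,y_m^e)=1$.
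- **(R3)** A linear substitution $M$ multiplies it by $(\det M)^{e^{m+1}}$.

## 4. Projection operator Sp

In this section $f\in\mathbb Z[x_1,\dots,x_n]$ is nonzero, of total degree at most $d$, and $d\ge2$. Let $I=\{y_1,\dots,y_m\}$ be a nonempty proper subset of the variables. We write $u$ for the remaining $k=n-m$ variables.

**Definition 3.** Let $F=y_0^d\,f(u,y_1/y_0,\dots,y_m/y_0)$, and let
$$R_I(u,t)=\mathrm{Res}\Big(\frac{\partial F}{\partial y_0}-t_0y_0^{d-1},\dots,\frac{\partial F}{\partial y_m}-t_my_m^{d-1}\Big).$$
For $\alpha\in\mathbb R^k$, let $\mu_I(\alpha)$ be the order of $R_I(\alpha,t)$ at $t=0$. Let $C_I\subset\mathbb Z[u]$ be the set of nonzero coefficients of the terms of $R_I$ of lowest total degree in $t$.

By (R2), the coefficient of $(t_0\cdots t_m)^{(d-1)^m}$ in $R_I$ is $\pm1$. So $\mu_I$ is finite everywhere and $C_I\neq\emptyset$. Moreover, $\mu_I$ is constant outside $\mathrm{Zero}(C_I)$.

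**Lemma 3.** *The total degree of $R_I$ in $u$ is at most $d(d-1)^m$.*

*Proof.* Give each coefficient of a form a weight, namely the exponent of $y_0$ in its monomial. A coefficient of $F$ of weight $w$ has degree at most $w$ in $u$. The same is true for the last $m$ forms in Definition 3. For the first form the bound is $w+1$.

By (R3), applied to a scaling of $y_0$, every monomial of the resultant has total weight $(d-1)^{m+1}$. By (R2), it has degree $(d-1)^m$ in the coefficients of the first form. Its degree in $u$ is therefore at most $(d-1)^{m+1}+(d-1)^m=d(d-1)^m$. ∎

The next theorem plays, for a block of variables, the role that McCallum's theorem [Mc] plays for one variable.

**Theorem 2.** *Let $S\subseteq\mathbb R^k$ be a connected smooth submanifold on which $\mu_I$ is constant. Then*
$$\{(\alpha,\beta)\in S\times\mathbb R^m: f(\alpha,\beta)\ne0\}\longrightarrow S$$
*is a locally trivial $C^\infty$ fibration, possibly with empty fibre.*

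*Proof.* Fix $\alpha_0\in S$. Let $\mu=\mu_I(\alpha_0)$, and let $R^{(\mu)}$ be the homogeneous part of $R_I$ of degree $\mu$ in $t$. Since $R^{(\mu)}(\alpha_0,t)$ is a nonzero polynomial, there is $a\in\mathbb R_{>0}^{m+1}$ such that
$$R^{(\mu)}(\alpha_0,\sigma a)\ne0\qquad\text{for all }\sigma\in\{\pm1\}^{m+1},$$
where $\sigma a=(\sigma_0a_0,\dots,\sigma_ma_m)$. Put
$$G=\frac1d\sum_{i=0}^m a_i|y_i|^d,\qquad \Phi=F/G .$$
The absolute values make $G$ positive even for odd $d$. Away from the origin of $\mathbb R^{m+1}$, the function $\Phi$ is $C^1$ and invariant under positive scaling of $(y_0,\dots,y_m)$. Let $\Sigma$ be the unit sphere in $\mathbb R^{m+1}$, and let $\Sigma_0$ be its equator $y_0=0$.

*Step 1. There are $\varepsilon>0$ and a neighbourhood $N$ of $\alpha_0$ in $S$ with the following property. For $\alpha\in N$, the restrictions of $\Phi(\alpha,\cdot)$ to $\Sigma$ and to $\Sigma_0$ have no critical value $\lambda$ with $0<|\lambda|\le\varepsilon$.*

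By scale invariance, a critical point on $\Sigma$ with value $\lambda$ satisfies $\nabla F=\lambda\nabla G$. We have $\partial G/\partial y_i=\sigma_ia_iy_i^{d-1}$ for signs $\sigma_i$ depending on the point. So (R1) gives $R_I(\alpha,\lambda\sigma a)=0$. As $\mu_I=\mu$ on $S$, for $\alpha\in S$ we have
$$R_I(\alpha,\lambda\sigma a)=\lambda^\mu\big(R^{(\mu)}(\alpha,\sigma a)+\lambda Q_\sigma(\alpha,\lambda)\big)$$
with polynomials $Q_\sigma$. For each of the finitely many $\sigma$, the bracket is nonzero near $(\alpha_0,0)$. This settles $\Sigma$.

The form $F|_{y_0=0}$ does not depend on $\alpha$, because $\deg f\le d$. By the same argument, a critical value on $\Sigma_0$ is, for some $\sigma$, a root of the resultant of the $m$ forms
$$\partial (F|_{y_0=0})/\partial y_i-\lambda\sigma_ia_iy_i^{d-1}\qquad(1\le i\le m).$$
By (R2), this resultant is a nonzero polynomial in $\lambda$. So these critical values lie in a fixed finite set, and it suffices to decrease $\varepsilon$.

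Shrink $N$ to a coordinate cube centred at $\alpha_0$, with coordinates $s_1,\dots,s_r$. Let $W=\{\Phi\ne0\}\subseteq N\times\Sigma$.

*Step 2. For each $l$ there is a smooth vector field $v_l$ on $W$ that projects to $\partial/\partial s_l$, is tangent to $N\times\Sigma_0$, and satisfies $|v_l\Phi|\le|\Phi|$ wherever $|\Phi|\le\varepsilon$.*

The three conditions are pointwise and convex. By a partition of unity, it is enough to satisfy them locally. On the open set $|\Phi|>\varepsilon$, take the field $(\partial/\partial s_l,0)$.

At a point $p$ with $0<|\Phi(p)|\le\varepsilon$, Step 1 gives a vector $w$ tangent to $\Sigma$ such that $d\Phi_p(\partial/\partial s_l,w)=0$. If $p\in N\times\Sigma_0$, we can take $w$ tangent to $\Sigma_0$. Extend $w$ to a smooth field near $p$, tangent to the spheres and, along $N\times\Sigma_0$, to the equators. Since $d\Phi$ is continuous and $\Phi(p)\ne0$, the required inequality holds near $p$.

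*Step 3. Integration.* Along a trajectory of $v_l$, the derivative of $\log|\Phi|$ has absolute value at most $1$ whenever $|\Phi|\le\varepsilon$. So a trajectory starting at $p$ satisfies
$$|\Phi|\ge\exp(-|s|)\min(\varepsilon,|\Phi(p)|)$$
at time $s$. Since $\Sigma$ is compact, the flow $\psi_l^s$ of $v_l$ is defined as long as its projection stays in $N$.

Let $W_0$ be the fibre of $W$ over $\alpha_0$. The map $(s,p)\mapsto\psi_r^{s_r}\circ\cdots\circ\psi_1^{s_1}(p)$ is a diffeomorphism $N\times W_0\to W$ over $N$; its inverse runs the flows backwards. The flows preserve the equator, and hence the hemisphere $y_0>0$. The coordinates $y_i/y_0$ identify this hemisphere with $\mathbb R^m$, and $\Phi\ne0$ with $f\ne0$. This gives the required trivialization over $N$. ∎

**Corollary 1.** *Let $c\in C_I$, let $S$ be a cell of $c$, and let $U$ be a cell of $f$. Then either $S\subseteq\pi_I(U)$ or $S\cap\pi_I(U)=\emptyset$.*

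*Proof.* Theorem 2 applies to $S$. The part of $U$ above $S$ is open and closed in the total space of the fibration. By local triviality, its image is open and closed in $S$. ∎

In the language of [HDHX], $f$ is open weak delineable over $c$. So the projection problem posed there has a solution of degree at most $d(d-1)^m$. To obtain a factor of $\mathtt{Hp}$, we need a condition that is stable under gcds.

**Definition 4.** Let $I$ be a proper subset of the variables, possibly empty. A nonzero polynomial $h$ in the other variables is *admissible* for $I$ if, for every cell $U$ of $f$, each cell of $h$ is either contained in $\overline{\pi_I(U)}$ or disjoint from it.

Equivalently, $h$ vanishes on the boundary of every $\overline{\pi_I(U)}$. The polynomial $\mathrm{sqrf}(f)$ is admissible for $\emptyset$. By Corollary 1, every element of $C_I$ is admissible for $I$.

The first two propositions below are versions of [HDHX, Theorems 25 and 26].

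**Proposition 1** (transitive property). *If $y\in I$ and $h$ is an integer polynomial admissible for $I\setminus y$, then $\mathtt{Bp}(h,y)$ is admissible for $I$.*

*Proof.* Let $S$ be a cell of $\mathtt{Bp}(h,y)$. Over $S$, the polynomial $\mathrm{sqrf}(h)$ has nonvanishing leading coefficient and simple roots in $y$. Its real roots are thus continuous functions on $S$. They cut $S\times\mathbb R$ into connected open sectors, each projecting onto $S$. If $h$ does not involve $y$, there is a single sector.

If $\overline{\pi_I(U)}$ meets $S$, then the open set $\pi_{I\setminus y}(U)$ meets some sector. That sector lies in a cell of $h$, hence in $\overline{\pi_{I\setminus y}(U)}$. Projecting gives $S\subseteq\overline{\pi_I(U)}$. ∎

**Proposition 2** (gcd property). *If integer polynomials $p_1,\dots,p_r$ are admissible for $I$, then so is their gcd.*

*Proof.* Let $S$ be a cell of the gcd. The set $S'=S\setminus\mathrm{Zero}(p_1,\dots,p_r)$ is dense in $S$, and it is connected by Lemma 1. The indicator function of $\overline{\pi_I(U)}$ is locally constant on each set $p_i\ne0$, so it is constant on $S'$.

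If its value is $1$, then $S\subseteq\overline{\pi_I(U)}$. If its value is $0$, the open set $S\cap\pi_I(U)$ misses $S'$ and is therefore empty. Since $S$ is open, it then misses $\overline{\pi_I(U)}$. ∎

**Proposition 3** (sample property). *Let $h$ be admissible for $I\neq\emptyset$, let $c\in C_I$, and let $U$ be a cell of $f$. If a cell $S$ of $h$ meets $\pi_I(U)$, then $S\setminus\mathrm{Zero}(c)\subseteq\pi_I(U)$.*

*Proof.* A point $\alpha\in S\setminus\mathrm{Zero}(c)$ lies in $\overline{\pi_I(U)}$. So the cell of $c$ containing $\alpha$ meets $\pi_I(U)$, and Corollary 1 applies. ∎

**Definition 5.** Set $\mathtt{Sp}(f,\emptyset)=\mathrm{sqrf}(f)$ and
$$\mathtt{Sp}(f,I)=\mathrm{sqrf}\Big(\gcd\big(C_I\cup\{\mathtt{Bp}(\mathtt{Sp}(f,I\setminus y),y):y\in I\}\big)\Big).$$

**Algorithm 1.** The input is $f$, and the output is a finite subset of $\mathbb Q^n$.

1. Compute $C_I$ and $\mathtt{Sp}(f,I)$ for the nonempty sets $I\subseteq I_1$, in order of increasing size.
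2. Put $h_j=\mathtt{Sp}(f,I_j)$ for $1\le j\le n$.
3. Put $g_n=f$. For $j=n-1,\dots,1$, choose $c_j\in C_{I_j}$ and put $g_j=c_j\cdot\mathrm{lc}(g_{j+1},x_{j+1})$.
4. Return a full lifting with respect to $(h_j)$ and $(g_j)$, using rational points.

**Theorem 3** (main theorem). *Let $f\in\mathbb Z[x_1,\dots,x_n]$ be nonzero, of total degree at most $d$, with $d\ge2$. The following hold for $1\le j\le n$.*

1. *$h_j$ divides $\mathtt{Hp}(f,I_j)$, and $\deg h_j\le d(d-1)^{n-j}$.*
2. *$f$ is open delineable on every cell of $h_j$ with respect to $(h_i)$ and $(g_i)$.*
3. *Algorithm 1 returns an open sample of at most $(1+1/d)\,d^{n(n+1)/2}$ points.*
4. *If the coefficients of $f$ have at most $\tau$ bits, Algorithm 1 can be run deterministically in $\tau^{O(1)}d^{O(n^2)}$ bit operations.*

*Proof.* (1) Lemma 2 and induction on $|I|$ show that $\mathtt{Sp}(f,I)$ divides $\mathtt{Hp}(f,I)$. For $j<n$ we have $h_j\mid c_j$, so Lemma 3 bounds the degree. For $j=n$ the bound is clear.

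(2) Each $h_i$ divides $g_i$, and $g_i(\alpha)\ne0$ implies $g_{i+1}(\alpha,x_{i+1})\not\equiv0$. So every lifting step can be carried out. By Propositions 1 and 2 and induction, each $\mathtt{Sp}(f,I)$ is admissible.

Let $S$ be a cell of $h_j$, let $U$ be a cell of $f$ whose projection meets $S$, and let $\alpha\in S$ satisfy $g_j(\alpha)\ne0$. Then $\alpha\in\pi_j(U)$, by Proposition 3 if $j<n$ and trivially if $j=n$. It remains to show that a lifting step applied to a point $\alpha'\in\pi_{i-1}(U)$ produces a point of $\pi_i(U)$.

The set of $\beta$ with $(\alpha',\beta)\in\pi_i(U)$ is open and nonempty, so it meets an interval of $h_i(\alpha',x_i)\ne0$. Let $\beta'$ be the point chosen in that interval. Then $(\alpha',\beta')$ lies in a cell of $h_i$ that meets $\pi_i(U)$. If $i=n$, this cell is $U$. If $i<n$, then $c_i(\alpha',\beta')\ne0$, and Proposition 3 gives $(\alpha',\beta')\in\pi_i(U)$.

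(3) The same argument, started from $\mathbb R^0$, shows that the output meets every cell of $f$. By (1), it has at most $\prod_{m=0}^{n-1}(d(d-1)^m+1)$ points. The factor for $m=0$ is $d+1$, and the factor for $m\ge1$ is at most $d^{m+1}$.

(4) Macaulay's formula [CLO, Ch. 3, §4] expresses $R_I$ as a determinant of order $d^{O(n)}$ divided by a principal minor. This minor is a nonzero polynomial, because every diagonal entry contains some $-t_i$ and no other entry involves $t$. Hence $R_I$, a polynomial in $n+1$ variables, has degree $d^{O(n)}$ and coefficients of $\tau d^{O(n)}$ bits.

Each $\mathtt{Sp}(f,I)$ with $I\ne\emptyset$ divides a coefficient of $R_I$. By the standard height bound for factors, it obeys bounds of the same form. So sizes do not accumulate in the recursion, which visits fewer than $2^n$ sets.

All polynomials in Steps 1–3 therefore have dense size $\tau d^{O(n^2)}$, and each operation takes time polynomial in this size. Determinants and exact quotients are found by Kronecker substitution. A gcd of $p$ and $q$ is found from a nonzero solution of least degree of the linear system $ap=bq$. Squarefree parts reduce to gcds with partial derivatives.

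In Step 4, root separation bounds let us choose the points so that each level multiplies bit lengths by $d^{O(n)}$. They thus stay below $\tau d^{O(n^2)}$. There are $d^{O(n^2)}$ univariate root isolations, each taking polynomial time. ∎

**Remark 2.** The fibration property of Theorem 2 holds over each component of the complement of $\mathrm{Zero}(C_I)$. It need not hold over a whole cell of $\mathtt{Sp}$ or $\mathtt{Hp}$. In Example 2, eliminate $x_2$ as well. Both operators return $1$, but the fibre has three components over $x_1=0$ and two elsewhere.

## 5. Lower bounds

Suppose that $f$ is open delineable on a dense open subset of each cell of $h_j$, with respect to some lists of nonzero polynomials. Then $h_j$ is admissible for $I_j$. Indeed, let $Q$ be the product of the polynomials in the lists. A point $\alpha$ with $Q(\alpha,\cdot)\not\equiv0$ has a lifting, since each new coordinate can be chosen to keep this property. Such points are dense. So $\pi_j(U)$ is dense in every cell of $h_j$ that it meets.

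Lower bounds for admissible polynomials therefore apply to every operator that satisfies the conclusion of Theorem 1.

**Theorem 4.** *Let $d\ge2$ and $1\le j<n$. There is $f\in\mathbb Z[x_1,\dots,x_n]$ of degree $d$ such that every integer polynomial admissible for $I_j$ has degree at least $d(d-1)^{n-j}$.*

*Proof.* Write $I_j=\{y_1,\dots,y_m\}$. Take distinct primes $p_1,\dots,p_m$, and put
$$\theta_i=p_i^{1/(d-1)}>0,\qquad\gamma=(d-1)\sum_i p_i\theta_i .$$
By Besicovitch's theorem [Be], the field $K=\mathbb Q(\theta_1,\dots,\theta_m)$ has degree $(d-1)^m$. An embedding of $K$ into $\mathbb C$ other than the identity multiplies the $\theta_i$ by roots of unity, not all equal to $1$. It therefore lowers the real part of $\gamma$. Hence $K=\mathbb Q(\gamma)$.

For $c\in\mathbb Q$, consider
$$f=x_1^d-dx_1+\sum_{i=1}^m(y_i^d-dp_iy_i)-c .$$
On the positive orthant in the variables $(x_1,y)$, this function is strictly convex, with minimum $1-d-\gamma-c$ at $(1,\theta)$. Let $c$ be slightly larger than $1-d-\gamma$. Then the part of $f<0$ in the open orthant is convex and has compact closure in that orthant. Its product with $\mathbb R^{j-1}$ is a cell $U$ of $f$, and
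$$\pi_j(U)=(\xi',\xi)\times\mathbb R^{j-1},\qquad \xi^d-d\xi=\gamma+c .$$

Hilbert's irreducibility theorem [La, Ch. 9] says that an irreducible polynomial in $K[s,c]$ of positive degree in $s$ stays irreducible for a set of rational values of $c$ that is dense in $\mathbb R$. We may thus choose $c$ so that $s^d-ds-\gamma-c$ is irreducible over $K$. Since $\gamma\in\mathbb Q(\xi)$, the number $\xi$ then has degree $d(d-1)^m$ over $\mathbb Q$.

An admissible integer polynomial vanishes on $\{\xi\}\times\mathbb R^{j-1}$. So it is divisible by the minimal polynomial of $\xi$, taken in the variable $x_1$. Finally, multiply $f$ by the denominator of $c$. ∎

The next construction uses a grid ordered by a linear form, as in [BV, Example 1].

**Theorem 5.** *Let $e\ge n\ge2$. There is $f\in\mathbb Z[x_1,\dots,x_n]$ of degree $2e$ with the following property. If $h_j$ is a real polynomial admissible for $I_j$, for each $j=1,\dots,n$, then every full lifting has at least*
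$$\binom en\, e^{n(n-1)/2}$$
*points, whatever the $g_j$ and the choices made.*

With $e=\lfloor d/2\rfloor$ and $n$ fixed, this is $\Omega(d^{n(n+1)/2})$, which matches Theorem 3.

*Proof.* Let $\Lambda=\{1,\dots,e\}^n$, $P(s)=\prod_{b=1}^e(s-b)$ and $\ell(x)=\sum_i e^{i-1}x_i$. The form $\ell$ takes distinct positive integer values on $\Lambda$, and $a_n<a_n'$ implies $\ell(a)<\ell(a')$.

Choose small disjoint closed intervals $J_b$, centred at $b=1,\dots,e$, on which $P$ is monotone. Take them so small that $|\ell(x)-\ell(a)|<1/3$ on each box $J_a=\prod_iJ_{a_i}$. Choose an integer $N$ such that $NP^2>1+\max_\Lambda\ell$ at all their endpoints. Put
$$q_j=N\sum_{i\le j}P(x_i)^2,\qquad f=q_n-\ell .$$

In the coordinates $P(x_i)$, the set $\{x\in J_a:q_n<\ell(a)-1/3\}$ is a ball, and $f<0$ on it. Let $U_a$ be the cell of $f$ that contains it. Since $f>0$ on the boundary of $J_a$, we have $U_a\subseteq J_a$. So, inside $J_{a_1}\times\dots\times J_{a_j}$,
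$$\{q_j<\ell(a)-\tfrac13\}\subseteq\overline{\pi_j(U_a)}\subseteq\{q_j\le\ell(a)+\tfrac13\}.\tag{1}$$

Among the $a$ with $\alpha\in\overline{\pi_j(U_a)}$, if there are any, call the one with least $\ell(a)$ the *type* of $\alpha\in\mathbb R^j$. By admissibility, the type is constant on each cell of $h_j$.

Let $\alpha\in\mathbb R^j$ be a sample point of type $a$, with $j<n$. Let $a'\in\Lambda$ agree with $a$ in the first $j$ coordinates and satisfy $\ell(a')>\ell(a)$. We claim that some sample point above $\alpha$ at the next level has type $a'$.

By (1), $q_j(\alpha)\le\ell(a')-2/3$. Hence there is an interval of values $\beta\in J_{a'_{j+1}}$ with
$$\ell(a')-\tfrac23<q_{j+1}(\alpha,\beta)<\ell(a')-\tfrac13 .$$
By (1) again, these points $(\alpha,\beta)$ have type $a'$. One of them satisfies $h_{j+1}(\alpha,\beta)\ne0$, and the sample point in its interval has the same type. This proves the claim. With $q_0=0$, the same argument shows that every type occurs at level $1$.

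Consider sequences $a^1,\dots,a^n$ in $\Lambda$ whose last coordinates strictly increase, and in which $a^{j+1}$ agrees with $a^j$ in the first $j$ coordinates. Each of them is the sequence of types of the successive projections of some output point. Different sequences give different points. There are $\binom en$ choices for the last coordinates, and $e^{n-j}$ choices for coordinates $j,\dots,n-1$ of $a^j$. The product of these numbers is the stated bound. ∎

## 6. Examples

We analyse $\mathtt{Hp}$ on two families. The first shows that it cannot satisfy the bounds of Theorem 3. The use of repeated composition goes back to Davenport and Heintz [DH]; here we arrange it to survive every elimination order.

Let $T_e$ be the monic Chebyshev polynomial, defined by $T_e(2\cos\theta)=2\cos e\theta$. It satisfies $T_e\circ T_{e'}=T_{ee'}$.

**Theorem 6.** *Let $n,e\ge2$ and $f=\prod_{a\ne b}(x_a-T_e(x_b))$, a polynomial of degree $n(n-1)e$. Then $\mathtt{Hp}(f,I_1)$ has at least $e^{2^{n-1}}$ distinct real roots.*

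*Proof.* We claim that if $|I|=m\le n-2$ and $x_a,x_b\notin I$ are distinct, then $x_a-T_{e^{2^m}}(x_b)$ divides $\mathtt{Hp}(f,I)$. This is clear for $m=0$.

Let $m\ge1$, $y\in I$ and $E=e^{2^{m-1}}$. By induction, $\mathtt{Hp}(f,I\setminus y)$ has the coprime irreducible factors $x_a-T_E(y)$ and $y-T_E(x_b)$. By Lemma 2, their resultant $\pm(x_a-T_{E^2}(x_b))$ divides $\mathtt{Bp}(\mathtt{Hp}(f,I\setminus y),y)$. This holds for every $y\in I$, which proves the claim.

The same step with $I=I_1$ and $a=b=1$ shows that $x_1-T_M(x_1)$ divides $\mathtt{Hp}(f,I_1)$, where $M=e^{2^{n-1}}$. The interval $[-2,2]$ splits into $M$ subintervals, each mapped onto $[-2,2]$ by $T_M$. Each contains a fixed point. The interior endpoints are mapped to $\pm2$, so these fixed points are distinct. ∎

For $e=2$, lifting with $\mathtt{Hp}$ thus gives more than $2^{2^{n-1}}$ points. By symmetry, this holds for every order of the variables. Algorithm 1 gives $2^{O(n^2\log n)}$ points.

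The second family consists of the generic forms, whose coefficients are further indeterminates. Han [Ha] conjectured that $\mathtt{Hp}$ then returns the multivariate discriminant $\Delta$. He proved this for ternary forms, and he proved that $\Delta$ divides $\mathtt{Hp}$ in even degree. The quadratic case is in [HDHX].

We use the following classical facts, for $d\ge2$ [GKZ, Chs. 1 and 13].

- The discriminant of forms of degree $d$ in $r$ variables is absolutely irreducible and vanishes exactly at the singular forms. For $r=1$ it is the single coefficient.
- A linear substitution $M$ multiplies it by $(\det M)^{d(d-1)^{r-1}}$.
- At a form singular at $p$, its differential annihilates all forms vanishing at $p$.
- The dual of a smooth hypersurface of degree $d$ in $\mathbb P^m$, $m\ge2$, is a hypersurface of degree $d(d-1)^{m-1}$.

We also use a consequence of Definition 1. Forming the set of prime factors of $\mathtt{Hp}$ commutes with automorphisms of the coefficient ring, with adjoining indeterminates, and with inverting a variable that is not eliminated.

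**Lemma 4.** *Let $\varphi$ be the generic polynomial of degree $d\ge2$ in $I=\{y_1,\dots,y_m\}$. Let $A_m$ be the discriminant of its homogenization. Let $B_m$ be the discriminant of its leading form, with $B_0=1$. Then $\mathrm{sqrf}(\mathtt{Hp}(\varphi,I))=\pm A_mB_m$.*

*Proof.* The cases $m=0,1$ follow from the definition. Let $m\ge2$ and $\delta=d(d-1)^{m-1}$.

As a polynomial in $I\setminus y_i$, the polynomial $\varphi$ is generic after an automorphism of its coefficient ring. Let $a_i(y_i)$ and $b_i$ be the corresponding values of $A_{m-1}$ and $B_{m-1}$. By induction, they are the prime factors of $\mathtt{Hp}(\varphi,I\setminus y_i)$. The factor $b_i$ does not involve $y_i$. Scaling the homogenizing variable by $1/y_i$ shows that $y_i^{-\delta}a_i(y_i)\to \pm B_m$ as $y_i\to\infty$. So $a_i$ has degree $\delta$ and leading coefficient $\pm B_m$. The prime factors of $\mathtt{Hp}(\varphi,I)$ are therefore those common to all the polynomials
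$$E_i=b_i\,B_m\,\mathrm{disc}(a_i,y_i).$$

Clearly $B_m$ is one of them. To see that $A_m$ is another, specialize $\varphi$ over $\mathbb C$ so that $A_m=0$ and $B_m\neq0$. Then $\varphi=0$ has a singular point $p$ in affine space. The slice $y_i=p_i$ is singular at $p$, and $\partial\varphi/\partial y_i$ vanishes there. By the property of the differential, $a_i(p_i)=a_i'(p_i)=0$. Hence $E_i$ vanishes on $A_m=0$, and $A_m\mid E_i$.

Conversely, let $Z$ be a common irreducible component of the complex hypersurfaces $E_i=0$. Let $\Gamma_i$ be the group of invertible complex linear substitutions that send $y_i$ to a multiple $\lambda y_i$. Such a substitution multiplies $b_i$ and $B_m$ by nonzero constants, and it turns $a_i(y_i)$ into a nonzero constant times $a_i(\lambda y_i)$. So $\Gamma_i$ preserves $E_i=0$. Being connected, it preserves $Z$. The groups $\Gamma_i$ together contain all elementary and diagonal matrices, so $Z$ is invariant under $GL_m(\mathbb C)$.

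Suppose that some $\varphi\in Z$ has $A_mB_m\ne0$. Its projective hypersurface $V$ is smooth, and the hyperplane at infinity $H$ does not lie on the dual $V^\vee$. A general line through $H$ in the dual space meets $V^\vee$ in $\delta$ distinct points. Such a line is a pencil of parallel hyperplanes. So, after a general linear substitution, $a_1$ has $\delta$ distinct roots. Also $b_1\ne0$, by Bertini's theorem applied to $V\cap H$. Then $E_1\ne0$, which contradicts the invariance of $Z$. Hence $Z$ lies in $A_mB_m=0$. ∎

**Theorem 7.** *Let $f$ be the generic form of degree $d\ge2$ in $X=\{x_1,\dots,x_n\}$, with $n\ge2$. Then $\mathtt{Hp}(f,X)=\pm\Delta(f)$.*

*Proof.* Fix $i$, and put $\Delta_i=\Delta(f|_{x_i=0})$. Let $I\subseteq X\setminus x_i$. Once $x_i$ is inverted, an automorphism of the coefficient ring makes $f$ the generic polynomial in $I$. So Lemma 4 gives all prime factors of $\mathtt{Hp}(f,I)$ other than $x_i$. For $I=X\setminus x_i$, they are $\Delta(f)$ and $\Delta_i$.

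We check that $x_i$ is also a factor. Let $l\ne i$ and $J=X\setminus\{x_i,x_l\}$. Let $a$ be the value of $A_{n-2}$ on $f$, viewed as a polynomial in $J$. It is a form in $x_i,x_l$ of degree $\delta=d(d-1)^{n-2}\ge2$, and $a|_{x_i=0}=\pm\Delta_ix_l^\delta$. It is prime after inverting $x_i$ and is not divisible by $x_i$. So it is a prime factor of $\mathtt{Hp}(f,J)$.

The discriminant of $a$ in $x_l$ vanishes at $x_i=0$. By Lemma 2, $x_i$ divides $\mathtt{Bp}(\mathtt{Hp}(f,J),x_l)$. This holds for every $l\neq i$, so
$$\mathrm{sqrf}(\mathtt{Hp}(f,X\setminus x_i))=\pm x_i\,\Delta(f)\,\Delta_i .$$

Applying $\mathtt{Bp}$ in $x_i$ gives $\pm\Delta(f)\Delta_i$. No coefficient of $f$ occurs in all the $\Delta_i$, so their gcd is $1$. The theorem follows. ∎

## 7. Conclusion

Including the lowest coefficients of one perturbed resultant in each gcd of [HDX] keeps open delineability. It lowers the worst-case degree after $m$ eliminations from doubly exponential to exactly $d(d-1)^m$. For fixed $n$, the worst-case number of sample points becomes $\Theta(d^{n(n+1)/2})$, and no operator that guarantees open delineability at every level has a smaller order of growth.

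These are worst-case results. Algorithm 1 has not been implemented, and we make no claim about its speed on small inputs.
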